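# When a Training Intervention Is a Function of the Predictor: A Classification for Deep ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A regularizer acts on a property of the predictor only if networks computing the same function receive the same functional update. Opazo (2026) showed that a relative-flatness proxy violates this requirement under one softmax symmetry, and repaired it for that symmetry. We determine which penalties meet the requirement under all equivalences of ReLU networks. At any depth, a penalty defined at all widths qualifies exactly when its gradient moves the logits with velocity $u+Af(x)+Df(x)Cx$, for a fixed vector $u$ and fixed symmetric matrices $A,C$. The penalty may depend on the data and may be nonsmooth at activation boundaries. Such training amounts to a linear change of the input followed by an affine recalibration of the logits. We deduce that no upper bound on exact relative flatness qualifies, even within one fixed architecture. Related rigidity holds locally under rescaling alone, with arbitrary scalar retuning, and for other activation functions.

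## 1 Introduction

To test whether a property causes generalization, one can add it to the training objective and observe the result. Han et al. (2025) ran this experiment with a tractable upper bound on relative flatness (Petzka et al., 2021). For its outcome to describe the predictor, the effect of the penalty must not depend on which weights represent that predictor.

Opazo (2026) named this requirement *interventional identification*. That paper showed that the bound fails it when one vector is added to every classifier row, and that centering the rows removes the failure. ReLU networks have many further equivalences: units can be rescaled, duplicated, switched off, or absorbed into biases. This leaves open whether further repairs could yield a flatness intervention that is independent of the representation, and more generally which properties admit such an intervention.

We answer both questions for Euclidean gradient updates.

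- **Classification.** Up to a term with no functional effect, the identified penalties are explicit quadratic functions of the first and last layers (Theorem 1). Their velocities form a space whose dimension is independent of depth, width, and sample size.

- **Flatness.** Identified training only transforms the inputs and logits of the initial predictor (Corollary 1). No upper bound on exact relative flatness is identified (Corollary 2).

- **Weaker hypotheses.** Near a nondegenerate network, we classify the updates whose direction is preserved by rescaling (Theorem 2). For other activations, duplicating units forces an identified penalty to split into terms that each involve a single layer (Proposition 4).

## 2 Preliminaries

### 2.1 Networks and penalties

Consider fully connected networks with biases, input space $\mathbb R^d$, activation $\sigma(t)=\max(t,0)$, hidden widths $n_1,\dots,n_L$, and $K\ge2$ classes. The numbers $d,L\ge1$ and $K$ are fixed. We write $f_\theta(x)$ for the centered logits, which lie in $\mathbf 1^\perp\cong\mathbb R^m$ with $m=K-1$. Two networks are *equivalent* if they have the same $f_\theta$, that is, the same class probabilities at every input.

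An input is *regular* for $\theta$ if no hidden preactivation vanishes there. Let $X$ be a nonempty finite set of training inputs, and let $\Theta_X$ be the open set of parameters for which all of $X$ is regular. A *penalty* is a locally Lipschitz function $S(\theta)$ that is $C^1$ on $\Theta_X$.

This includes every $C^1$ function of the weights and the training activations. Examples are the training loss, the raw and quotient proxies studied by Opazo (2026), and exact relative flatness,

$$
\kappa_{\rm exact}(\theta)=\frac1{|X|}\sum_{x\in X}\|h_L(x)\|^2\,
\operatorname{Tr}\!\big(W_{L+1}^\top(\operatorname{Diag}p_x-p_xp_x^\top)W_{L+1}\big).
$$

Here $h_L$ is the last hidden feature, $W_{L+1}$ is the classifier, and $p_x$ is the probability vector.

### 2.2 Identification under full equivalence

For $\theta\in\Theta_X$ and regular $x$, the *velocity* of $S$ is

$$
V_S(\theta)(x)=\partial_\theta f_\theta(x)\,\nabla S(\theta).
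$$

We call $S$ *intrinsic* if any two equivalent networks in $\Theta_X$ have the same velocity at their common regular inputs. The definition applies both within one architecture and to a penalty defined at all widths, as the examples above are.

The softmax Jacobian is invertible on $\mathbf 1^\perp$, so probability velocities give the same notion. The mean row of the output layer is orthogonal to its centered part and does not affect $f_\theta$. Setting it to zero gives an equivalent network, whose velocity is computed from the restriction of $S$ to centered output layers. We therefore work throughout with an output layer valued in $\mathbb R^m$.

### 2.3 Relation to prior work

Rescaling is known to change sharpness (Dinh et al., 2017), gradient steps (Neyshabur et al., 2015), and gradient-based diagnostics (Kim, 2026). The closest work is Opazo (2026), which tests particular penalties against the common-row symmetry. Miyagawa (2026) assumes that a gradient descends to a symmetry quotient. These works do not determine the functions whose gradients do so.

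Marcotte et al. (2026) study when the flow of every loss closes in reduced coordinates, given the conserved quantities of the initialization; see also Tao (2026). We instead fix one objective and compare all representatives. Penalties with zero velocity are conservation laws (Du et al., 2018; Marcotte et al., 2023), and we classify modulo these.

Our proofs use three familiar devices: reading hyperplanes from kinks (Rolnick and Kording, 2020), duplicating units (Fukumizu and Amari, 2000), and the equivalences arising from $\sigma(t)-\sigma(-t)=t$ (Petzka et al., 2020).

## 3 One requirement, three possible interventions

A penalty can shift the logits, mix them linearly, or deform the input linearly without reference to the representation. The next result shows that there is no other possibility.

**Theorem 1 (Classification of intrinsic penalties).**

(a) *Let $S$ be intrinsic on one architecture with $n_1\ge4$ and $n_2,\dots,n_L\ge2$. There are $u\in\mathbb R^m$ and symmetric matrices $A\in\mathbb R^{m\times m}$, $C\in\mathbb R^{d\times d}$ such that*

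$$
V_S(\theta)(x)=u+Af_\theta(x)+Df_\theta(x)\,Cx \tag{1}
$$

*at all regular inputs, whenever $\theta\in\Theta_X$ has a unit with zero outgoing weights in each hidden layer.*

(b) *A penalty defined at all widths is intrinsic if and only if (1) holds, with a single such triple $(u,A,C)$, for every $\theta\in\Theta_X$ and every regular $x$. Equivalently,*

$$
S=u^\top b_{L+1}+\tfrac12 b_{L+1}^\top Ab_{L+1}
+\tfrac12\operatorname{Tr}(W_{L+1}^\top AW_{L+1})
+\tfrac12\operatorname{Tr}(W_1CW_1^\top)+N, \tag{2}
$$

*where $W_l,b_l$ are the weights and biases of layer $l$ and $V_N=0$.*

For example, $\frac12\sum_l(\|W_l\|_F^2+l\|b_l\|^2)$ has velocity $(L+1)f_\theta$. This form of weight decay changes only the temperature.

The proof first shows that the directions of the first-layer rows do not affect the gradient in later layers. We then change those directions to compare a deep predictor with a constant one. No identifiability of the later layers is needed. Until Section 3.4, $S$ and the architecture are as in part (a).

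### 3.1 Kinks identify angular velocities

Put $n=n_1$, $\tilde x=(x,1)$, and $e_0=(0,\dots,0,1)$. Split the network as

$$
f_\theta(x)=G_\xi(z(x)),\qquad z(x)=b+\sum_{j=1}^n w_j\,\sigma(r_j\cdot\tilde x).
$$

If $L\ge2$, then $z$ is the second-layer preactivation and $G_\xi$ is the rest of the network. If $L=1$, then $G$ is the identity and $\xi$ is absent. Call $z$ *regular* if it makes no hidden preactivation in layers $2,\dots,L$ vanish.

Write $W=(w_1,\dots,w_n)$ and $r_j=\sqrt{\rho_j}\,\omega_j$ with $\|\omega_j\|=1$. A unit with direction $-e_0$ is off, and a unit with direction $e_0$ is constant. Define the angular velocity $\nu_j=\rho_j^{-1}\nabla_{\omega_j}S$, using the spherical gradient.

**Proposition 1 (Kink comparison).** *Take two equivalent networks in $\Theta_X$, a unit vector $\omega$, and a point $x_0$ with $\omega\cdot\tilde x_0=0$. Suppose that, in each network, the only hidden preactivations vanishing at $x_0$ belong to first-layer units of direction $\omega$. Put $a_j=\sqrt{\rho_j}\,DG_\xi(z(x_0))w_j$. Then the sums $\sum a_j$ and $\sum a_j\nu_j^\top$ over these units agree in the two networks.*

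*In particular, if each network has exactly one such unit and $a_j\ne0$, their angular velocities agree.*

*Proof.* Near $x_0$, the predictor is an affine function plus $(\sum a_j)\sigma(\omega\cdot\tilde x)$. This determines the first sum. Across the hyperplane $\omega\cdot\tilde x=0$, the velocity jumps by

$$
\sum DG_\xi(z(x_0))w_j\,(\nabla_{r_j}S\cdot\tilde x)=\sum a_j(\nu_j\cdot\tilde x).
$$

The vectors $\tilde x$ on this hyperplane near $\tilde x_0$ span $\omega^\perp$, which contains every $\nu_j$ in the sum. The jump therefore determines the second sum. ∎

Later layers can hide a kink, so we keep one path through them active. For $L\ge2$ let $\Lambda=\{z:z_1>0\}$, and for $L=1$ let $\Lambda=\mathbb R^m$. Let $\Xi$ consist of those $\xi$ for which the first unit of each hidden layer $3,\dots,L$ has positive incoming weights and bias. Define

$$
\mathcal U=\{\theta:\ r_j\ne0,\ w_j\in\Lambda\text{ for all }j,\quad b\in\Lambda,\quad \xi\in\Xi\}.
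$$

Let $\overline{\mathcal U}$ be defined in the same way using the closures of $\Lambda$ and $\Xi$. We use two genericity facts.

- **(G1)** For almost every $(z,\xi)$, the point $z$ is regular. Indeed, each preactivation is a coordinate of $z$ or has its own bias as a summand.
- **(G2)** For almost every $(w,\xi)\in\Lambda\times\Xi$, we have $DG_\xi(z)w\ne0$ at all regular $z\in\Lambda$. There are finitely many activation patterns, and each that occurs contains an active path. For each of them, $DG_\xi(z)w$ is a nonzero polynomial in $(w,\xi)$.

### 3.2 The first layer separates

Call $(v,b,\xi)\in\overline\Lambda\times\overline\Lambda\times\overline\Xi$ a *ridge triple* for $(c,a)$, where $a\ne0$, if for every $t\ge0$ the point $b+tv$ is regular and

$$
G_\xi(b+tv)=c+ta.
$$

Every such pair $(c,a)$ has a ridge triple. For $L=1$, take $b=c$ and $v=a$. For $L\ge2$, copy the first two units through the later hidden layers, and give the other units in those layers zero weights and bias $-1$. For any $c_0,a,a'$, the output layer can then be chosen so that

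$$
G_\xi(z)=c_0+z_1a+z_2a' \qquad (z_1,z_2>0,\ \ z_i<0\text{ for }i>2). \tag{3}
$$

All these $z$ are regular. Take $v=e_1$, $b=(1,1,-1,\dots,-1)$, and $c_0=c-a-a'$.

**Proposition 2 (Separation).** *There are a locally Lipschitz, positively 2-homogeneous function $\varphi$ on $\mathbb R^{d+1}$ with $\varphi(e_0)=0$, and a function $\widetilde S$, such that on $\overline{\mathcal U}$*

$$
S=\sum_j\varphi(r_j)+\widetilde S(\rho,W,b,\xi). \tag{4}
$$

*The function $\varphi$ is $C^1$ wherever $r\cdot\tilde x\ne0$ for all $x\in X$. On $\mathcal U$, the function $\widetilde S$ is $C^1$ wherever $b$ is regular.*

*Proof.* **Step 1: directions do not interact.** For almost every choice of rows, the first-layer hyperplanes are distinct and avoid $X$. Choose on each hyperplane a point lying on no other. By (G1) and (G2), for almost every $(W,b,\xi)$ the network lies in $\Theta_X$, and at each chosen point only unit $j$ has zero preactivation, with $a_j\ne0$.

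Let $\tau$ multiply each $r_i$ by $t_i>0$ and divide $w_i$ by $t_i$. Proposition 1 gives $\nu_j(\tau\theta)=\nu_j(\theta)$, and hence

$$
\nabla_{\omega_j}\big(S\circ\tau-t_j^2S\big)=0\quad\text{almost everywhere on }\mathcal U.
$$

The function in parentheses is locally Lipschitz and the sphere is connected, so it is independent of $\omega_j$. Subtract the corresponding function for $k\ne j$, with $t_k\ne t_j$. This expresses $S$ as a function independent of $\omega_j$ plus a function independent of $\omega_k$. Therefore

$$
\varphi_j(\omega;\rho,W,b,\xi)=\rho_j^{-1}\big(S|_{\omega_j=\omega}-S|_{\omega_j=e_0}\big)
$$

is independent of all the other directions.

**Step 2: the other columns and the bias drop out.** Give every unit except $j$ the direction $e_0$ or $-e_0$. The predictor becomes

$$
G_\xi\big(\beta+v\,\sigma(\omega\cdot\tilde x)\big),\qquad
v=\sqrt{\rho_j}\,w_j,\qquad \beta=b+\sum_{k\ne j:\ \omega_k=e_0}\sqrt{\rho_k}\,w_k.
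$$

Compare two such networks with the same $(v,\beta,\xi)$, possibly with different indices $j$. By (G1), (G2), and Fubini's theorem, for almost every $(v,\beta,\xi)$ Proposition 1 applies for almost every $\omega$. The two functions $\varphi_j$ then have the same gradient almost everywhere. Both vanish at $e_0$, so they coincide. Continuity of $S$ extends this to all $(v,\beta,\xi)$.

Thus $\varphi_j=\Phi(\,\cdot\,;v,\beta,\xi)$ for a single continuous function $\Phi$. By Step 1, switching another unit from $-e_0$ to $e_0$ does not change $\varphi_j$. Hence $\Phi$ takes the same value at $b$ and $b+w$ for all $b,w\in\Lambda$. Comparing $b$ and $b'$ with $b+b'$ shows that $\Phi$ is independent of this argument. By continuity,

$$
\varphi_j=\Phi(\,\cdot\,;\sqrt{\rho_j}\,w_j,\xi)\quad\text{on }\overline{\mathcal U}.
$$

**Step 3: the remaining parameters drop out.** Given a ridge triple, use one unit with row $\omega$ and column $v$, and switch the others off. This network computes $c+a\sigma(\omega\cdot\tilde x)$. It lies in $\Theta_X$ whenever $\omega\cdot\tilde x\ne0$ on $X$. By Proposition 1, $\Phi(\,\cdot\,;v,\xi)$ depends only on $(c,a)$.

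It is also independent of $c$. For $L=1$, this is Step 2. For $L\ge2$, increasing the second coordinate of $b$ by one in (3) replaces $c$ by $c+a'$, with $a'$ arbitrary, and leaves $\Phi$ unchanged. Denote the resulting function by $\varphi^a$.

Suppose $a,a',a+a'\ne0$. In (3), compare two units of row $\omega$ and columns $e_1,e_2$ with one unit of row $\omega$ and column $e_1+e_2$. For $L=1$, use the columns $a,a'$ and $a+a'$. Applying Proposition 1 and integrating in $\omega$ gives

$$
\varphi^a(\omega)\,a+\varphi^{a'}(\omega)\,a'=\varphi^{a+a'}(\omega)\,(a+a').
$$

For fixed $\omega$, the map $a\mapsto\varphi^a(\omega)a$, extended by zero at the origin, is continuous because $\Phi$ is. It is therefore additive everywhere, and hence linear. Every nonzero vector is an eigenvector, so the map is scalar. Thus $\varphi^a=\varphi$ is independent of $a$.

Almost every $(v,\xi)$ belongs to a ridge triple. For almost every $\xi$, the nonregular points form a null set that is a finite union of polyhedra. A generic ray in direction $v$ meets this set finitely often. Beyond the last intersection, $G_\xi$ is affine along the ray, with nonzero slope by (G2). It follows that $\Phi=\varphi$ almost everywhere, and hence everywhere.

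Extend $\varphi$ by 2-homogeneity. Changing the directions one at a time proves (4). The ridge networks give the stated differentiability of $\varphi$. Switching all first-layer units off gives that of $\widetilde S$, since the resulting network is in $\Theta_X$ whenever $b$ is regular. ∎

### 3.3 Constant predictors determine the rest

Consider the network with zero weights, hidden biases $-1$, and output bias $c$. Its velocity is a constant vector $\gamma(c)=\nabla_cS$. Thus $\gamma$ is a continuous gradient field, and it gives the velocity of every constant predictor.

The contribution of $\sum_j\varphi(r_j)$ to the velocity is

$$
T_\theta(x)=\sum_{j:\ r_j\cdot\tilde x>0}DG_\xi(z(x))w_j\,\big(\nabla\varphi(r_j)\cdot\tilde x\big).
$$

**Proposition 3 (Reduction to a constant predictor).** *Let $\theta\in\overline{\mathcal U}\cap\Theta_X$. If $x$ is regular and some first-layer unit is inactive at $x$, then*

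$$
V_S(\theta)(x)=\gamma(f_\theta(x))+T_\theta(x). \tag{5}
$$

*Proof.* Both sides are continuous near $\theta$, so we may assume that $\theta\in\mathcal U$ and $b$ is regular. Both are unchanged by first-layer rescaling, so we may take every $\rho_j=1$. Fix $b$, $\xi$, and $z_*=z(x)$. For variable $W\in\Lambda^n$, evaluate

$$
\dot w_j=\nabla_{w_j}\widetilde S+2(\partial_{\rho_j}\widetilde S)w_j,\qquad
\dot b=\nabla_b\widetilde S,\qquad \dot\xi=\nabla_\xi\widetilde S
$$

at $(\mathbf 1,W,b,\xi)$. Call $(W,h)\in\Lambda^n\times[0,\infty)^n$ a *configuration* if $b+Wh=z_*$, and put

$$
E(W,h)=DG_\xi(z_*)\Big(\dot b+\sum_jh_j\dot w_j\Big)+\partial_\xi G_\xi(z_*)\,\dot\xi .
$$

This function is continuous, and it is affine in $h$. Suppose a network in $\Theta_X$ has unit rows, later parameters $(W,b,\xi)$, and first-layer activations $h$ at a regular input. By (4), its velocity there is $E(W,h)+T$. It suffices to prove that $E(W,h)=\gamma(G_\xi(z_*))$ whenever some $h_k=0$.

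**Regrouping.** We claim that $E$ depends only on the sums $\sum_{j:h_j=t}w_j$ for $t>0$. Take two configurations with the same sums, and let $x'=(R,0,\dots,0)$. Consider the unit rows

$$
\frac{(1,0,\dots,0,-s)}{\sqrt{1+s^2}},\qquad s>\max_{x''\in X}|x''_1|.
$$

They are inactive on $X$. For large $R$, their values at $x'$ include all the finitely many positive activations in the two configurations. Assign one such row to each positive value, and assign $-e_0$ to the value zero.

The two resulting networks have the same function $z(\cdot)$, so they are equivalent. Both lie in $\Theta_X$ because $z=b$ on $X$. The input $x'$ is regular for both, and their terms $T(x')$ agree. Hence their values of $E$ agree.

**Moving scale between a column and its activation.** Let $h_k=0$ and $h_j>0$, and put $v=h_jw_j$. For $\alpha>0$, let $\psi(\alpha)$ be the value of $E$ after giving unit $j$ column $\alpha v$ and activation $1/\alpha$.

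Now give units $j,k$ the columns $\alpha v,\beta v$, with $\alpha,\beta>0$, and the activations $s/\alpha,(1-s)/\beta$. These are configurations for $0\le s\le1$, and $E$ is affine in $s$. By regrouping, its values at $s=1$ and $s=0$ are $\psi(\alpha)$ and $\psi(\beta)$. At $s=\alpha/(\alpha+\beta)$ the two activations coincide, so its value is $\psi(\alpha+\beta)$. Therefore

$$
(\alpha+\beta)\psi(\alpha+\beta)=\alpha\psi(\alpha)+\beta\psi(\beta).
$$

A continuous additive function on $(0,\infty)$ is linear, so $\psi$ is constant. We can thus replace $(w_j,h_j)$ by $(h_jw_j,1)$ without changing $E$.

**Merging.** Do this for every active unit and regroup. Either no unit is active, or one unit remains, with column $z_*-b$ and activation $1$. Give that unit the row $e_0$ and switch the others off. The resulting network is in $\Theta_X$ and computes the constant $G_\xi(z_*)$. At the input $0$, its term $T$ vanishes because $\nabla\varphi(e_0)\cdot e_0=2\varphi(e_0)=0$. Hence $E=\gamma(G_\xi(z_*))$. ∎

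### 3.4 Proof of the classification

**The field $\gamma$ is affine.** Apply (5) to a ridge network in $\Theta_X$ computing a nonconstant function $c+a\sigma(r\cdot\tilde x)$. Its activation pattern is fixed on $\{r\cdot\tilde x>0\}$, so $V_S$ and $T$ are affine there. Thus $t\mapsto\gamma(c+ta)$ is affine on $(0,\infty)$ for all $c$ and $a\ne0$. It follows that $\gamma(c)=u+Ac$. The matrix $A$ is symmetric because $\gamma$ is a gradient.

**The function $\varphi$ is quadratic.** If $r_1+r_2+r_3=0$, then

$$
\sum_{i=1}^3\sigma(r_i\cdot\tilde x)=\sum_{i=1}^3\sigma(-r_i\cdot\tilde x).
$$

Feed each side into one ridge triple, giving all three units the column $v$ and switching the others off. Since $n\ge4$, some unit is off. For almost every $(r_1,r_2)$, the three hyperplanes are distinct and avoid $X$, so (5) applies to both networks. Their terms $T$ must agree. On an open cell where $r_i\cdot\tilde x>0$ exactly for $i\in I$, this says

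$$
\sum_{i\in I}\nabla\varphi(r_i)=\sum_{i\notin I}\nabla\varphi(-r_i).
$$

Crossing hyperplane $i$ alone gives $\nabla\varphi(-r_i)=-\nabla\varphi(r_i)$. Consequently,

$$
\nabla\varphi(r_1)+\nabla\varphi(r_2)+\nabla\varphi(-r_1-r_2)=0\quad\text{almost everywhere}.
$$

Differentiate once in $r_1$ and once in $r_2$, in the sense of distributions. All third derivatives of $\varphi$ vanish, so by homogeneity $\varphi$ is a quadratic form.

A ridge network with row $e_0$ is constant, and for it (5) forces $\nabla\varphi(e_0)=0$. Thus $\varphi$ does not involve the bias coordinate. It is half the quadratic form of a symmetric matrix $C$ in the input weights, which gives $T_\theta(x)=Df_\theta(x)Cx$. This proves (1) under the hypotheses of Proposition 3.

**Part (a).** Permute the unused unit of each hidden layer into the first position. Give it zero incoming weights, with bias $-1$ in the first layer and bias $1$ in later layers. This produces an equivalent network in $\overline{\mathcal U}\cap\Theta_X$ with a first-layer unit switched off. Regular inputs remain regular, so (1) transfers to the original network.

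**Part (b).** Suppose $S$ is intrinsic across widths. Each architecture in (a) has a triple $(u,A,C)$. Constant predictors determine $u$ and $A$, and ridge predictors then determine $C$. These predictors are shared by all such architectures, so the triples coincide. Every network in $\Theta_X$ can be padded with unused units of zero weights and bias $-1$ until (a) applies. Hence (1) holds everywhere.

Conversely, the right side of (1) depends only on the predictor. Finally, the explicit part of (2) has gradient

$$
\dot W_1=W_1C,\qquad \dot W_{L+1}=AW_{L+1},\qquad \dot b_{L+1}=u+Ab_{L+1},
$$

and its velocity is the right side of (1). Thus (1) and (2) are equivalent. ∎

## 4 From the classification to flatness interventions

The velocity in (1) can be integrated explicitly.

**Corollary 1 (Intrinsic training transforms only inputs and logits).** *Let $S$ be intrinsic across widths, and let $\theta(t)$ be locally Lipschitz. Suppose that for almost every $t$ we have $\theta(t)\in\Theta_X$, $\dot\theta=-\nabla S$, and almost every input is regular. Then*

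$$
f_{\theta(t)}(x)=e^{-tA}f_{\theta(0)}(e^{-tC}x)-\int_0^te^{-sA}u\,ds.
$$

*Proof.* The function $(t,x)\mapsto e^{tA}f_{\theta(t)}(e^{tC}x)$ is locally Lipschitz. By (1), its time derivative is $-e^{tA}u$ almost everywhere. Integrate in $t$. ∎

The output transformation is an instance of matrix scaling, a calibration method applied after training (Guo et al., 2017). The corollary also covers a full objective, loss plus regularizer. A regularizer that cancels the representation dependence of the loss therefore confines training to these transformations.

Flatness bounds are excluded without any comparison across widths.

**Corollary 2 (No flatness bound is intrinsic).** *On any architecture with $n_1\ge4$ and $n_2,\dots,n_L\ge2$, no intrinsic penalty satisfies $S\ge\kappa_{\rm exact}$.*

*Proof.* Fix $x_0\in X$ and unit vectors $a\in\mathbb R^m$, $s\in\mathbb R^d$ with $s\cdot x_0\le0$. Let $\theta_t$ have a single input–output path, with successive weights $ts,t,\dots,t,ta$. Set all other weights and the output bias to zero. Set all hidden biases to $-1$, except for one unit of the last hidden layer off the path, whose bias is $H>0$.

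For large $t$, the path is active at those points of $X\cup\{s,2s\}$ with $s\cdot x>0$, and its preactivations are negative at the others. Hence $\theta_t\in\Theta_X$, and Theorem 1(a) applies.

Put $\ell(\theta)=a\cdot(f_\theta(2s)-f_\theta(s))$. Near $\theta_t$, the two inputs share an activation pattern, so the biases cancel. The extra unit has zero incoming and outgoing weights and contributes nothing to $\nabla\ell$. Therefore $\nabla\ell(\theta_t)=t^L\dot\theta_t$. By (1),

$$
\frac{d}{dt}S(\theta_t)=t^{-L}\,a\cdot\big(V_S(\theta_t)(2s)-V_S(\theta_t)(s)\big)=t\,(a^\top Aa+s^\top Cs).
$$

Thus $S(\theta_t)/t^2$ has a limit that does not depend on $H$.

At $x_0$, the probabilities are uniform and the last hidden feature has norm $H$. The other terms of $\kappa_{\rm exact}$ are nonnegative, so

$$
\kappa_{\rm exact}(\theta_t)\ge\frac{H^2t^2}{K|X|}.
$$

Taking $H$ large and then $t$ large contradicts $S\ge\kappa_{\rm exact}$. ∎

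This covers the raw proxy, its row-centered quotient, $\kappa_{\rm exact}$ itself, and every further repair that remains an upper bound.

## 5 From full equivalence to single symmetries

Theorem 1 uses duplicated and inactive units, and it requires equal velocities. We now show that much of the rigidity remains when only nearby rescalings are compared and the penalty coefficient can be retuned for each representative.

### 5.1 Rescaling with scalar retuning

Index the parameters by $e$. For a hidden unit $v$, let $y^v_e$ be $1$ on its incoming weights and bias, $-1$ on its outgoing weights, and $0$ elsewhere. A rescaling multiplies $\theta_e$ by $\exp(\sum_v\tau_vy^v_e)$.

A *block* consists of all parameters with the same vector $(y^v_e)_v$. The blocks are the first-layer rows, the output columns, the output bias, and each remaining parameter on its own.

Call $\theta$ *nondegenerate* if it has no zero entries and the only parameter directions with zero functional effect at all regular inputs are infinitesimal rescalings. This is an open condition. Such parameters exist when the input and hidden widths are at least two (Grillo and Montúfar, 2026).

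**Theorem 2 (Local rigidity under retuning).** *Let $L\ge2$, let $\theta_0$ be nondegenerate, and let $S$ be any smooth function near $\theta_0$. Suppose there are three input–output paths with pairwise disjoint hidden units whose weight products have nonzero derivative along $\nabla S(\theta_0)$. If nearby networks related by rescaling have proportional velocities, then near $\theta_0$*

$$
V_S=\lambda V_{S_0},\qquad S_0=k\sum_e\theta_e^2\log\theta_e^2+\sum_{\text{blocks }P}s_P(\theta_P). \tag{6}
$$

*Here $\lambda(\theta)$ is a nonvanishing scalar, $k$ is constant, and each $s_P$ other than that of the output bias is locally 2-homogeneous. Conversely, the velocity of every such $S_0$ is locally invariant under rescaling.*

Up to speed and rescaling, each interior weight thus follows its own equation $\dot\theta_e=\theta_e(c_e+2k\log\theta_e^2)$, with $c_e$ constant. The theorem needs no continuity across activation boundaries, so it also applies to Hessian-trace and gradient-norm penalties.

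*Proof.* Use coordinates $q_e=\theta_e^2$ on a small box. Let $Z=\{\zeta:\zeta\cdot y^v=0\text{ for all }v\}$ and $D_\zeta=\sum_e\zeta_e\,\partial/\partial q_e$. Write $D^P_\zeta$ for the part of this sum in block $P$.

The velocity is $2\sum_e(\theta_e\partial_{\theta_e}f_\theta)\,\partial S/\partial q_e$, and each $\theta_e\partial_{\theta_e}f_\theta$ is rescaling invariant. By nondegeneracy, along an orbit the velocity is a fixed injective linear function of $(D_\zeta S)_{\zeta\in Z}$.

Let $\pi_1,\pi_2,\pi_3\in Z$ be the indicators of the three paths. By hypothesis $D_{\pi_i}S\ne0$, and the functions $H_\zeta=D_\zeta S/D_{\pi_1}S$ are rescaling invariant.

**Two blocks can be prescribed freely.** The restriction of $Z$ to any two blocks is onto. Otherwise some nonzero vector $\sum_v\tau_vy^v$ would be supported on them. Choose $v$ with $\tau_v\ne0$. The block containing its bias lies in the support. Each of two hidden neighbors of $v$ contributes either its own bias block or the weight connecting it to $v$. This gives three blocks, a contradiction.

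**Integrability holds block by block.** The operators $D_\zeta$ commute, and $H_\zeta$ is a common scalar multiple of $D_\zeta S$. Hence

$$
\sum_{\rm cyc}H_\zeta\,(D_{\zeta'}H_{\zeta''}-D_{\zeta''}H_{\zeta'})=0.
$$

Under rescaling, the contribution of block $P$ is multiplied by $\exp(-2\sum_v\tau_vy_P^v)$. These exponentials are distinct and therefore linearly independent. For every $P$ we obtain

$$
\sum_{\rm cyc}H_\zeta\,(D^P_{\zeta'}H_{\zeta''}-D^P_{\zeta''}H_{\zeta'})=0. \tag{7}
$$

**Removing the scalar.** Take two of the three vectors in (7) to be paths avoiding $P$. This shows that $\alpha_P=\nabla_P\log|H_{\pi_i}|$ is the same for every $\pi_i$ avoiding $P$. Any two blocks are avoided by a common path. Hence $(\alpha_P)_P$ is curl-free, and equals $\nabla\log\mu$ for some $\mu>0$. Every hidden unit is avoided by some path, so $\mu$ is rescaling invariant.

Replace $H$ by $H/\mu$. Equation (7) still holds, and now $\nabla_PH_{\pi_i}=0$ whenever $\pi_i$ avoids $P$. Taking $\zeta$ to be such a path gives

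$$
D^P_{\zeta'}H_{\zeta''}=D^P_{\zeta''}H_{\zeta'}\qquad(\zeta',\zeta''\in Z).
$$

Thus $\nabla_PH_\zeta=M_P\zeta_P$ for a symmetric matrix $M_P$. Prescribing $\zeta_P$ and setting $\zeta_{P'}=0$ shows that $M_P$ is independent of each other block $P'$. Its columns are gradients, so it is the Hessian of a function of $q_P$. After adjusting linear terms, $H_\zeta=D_\zeta S_0$ for a sum $S_0$ of functions of single blocks. Therefore $V_S=\lambda V_{S_0}$.

**Homogeneity.** For $e\in P$, put $k_e=(M_Pq_P)_e$. Invariance of $H$ is equivalent to

$$
\sum_ey^v_e\,k_e\,\zeta_e=0\qquad\text{for all }v\text{ and }\zeta\in Z. \tag{8}
$$

Let $\zeta$ indicate a path from an input or bias to an output that enters $v$ through $e$ and leaves through $e'$. Then (8) gives $k_e=k_{e'}$. These are functions of different blocks, so both are constant. Since the hidden units form a connected graph, $k_e$ equals a single constant $k$ outside the output bias.

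After subtracting $k\sum_e q_e\log q_e$, the Hessian of each remaining block function outside the output bias annihilates $q_P$. Up to a constant, that function is 1-homogeneous in $q_P$. This proves (6). Conversely, the function $S_0$ in (6) has $k_e=k$ outside the output bias, which implies (8). ∎

### 5.2 Other activation functions

When the activation is not homogeneous, duplication can take the place of rescaling. The hypothesis below is the infinitesimal form of generic identifiability, which is classical for tanh networks (Fefferman, 1994).

**Proposition 4 (No interaction between blocks).** *Replace ReLU by any $C^1$ activation. Let $S$ be $C^1$ at all widths and give equivalent networks equal velocities. Consider an architecture in which $\dot\theta\mapsto\partial_\theta f_\theta(\cdot)\dot\theta$ is injective for a dense set of $\theta$. On this architecture, $S=\sum_Ps_P(\theta_P)$.*

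*Proof.* Let $\iota$ duplicate a hidden unit $v$, copying its incoming parameters and halving its outgoing weights. Collapse a parameter velocity at $\iota\theta$ by averaging the two incoming velocities and adding the two outgoing ones. This preserves its functional effect. By injectivity, the collapse of $\nabla S(\iota\theta)$ is $\nabla S(\theta)$. The chain rule gives

$$
\partial_e(S\circ\iota)=2^{y^v_e}\,\partial_eS
$$

on a dense set, and hence everywhere. Symmetry of distributional second derivatives yields $(2^{y^v_e}-2^{y^v_{e'}})\,\partial_e\partial_{e'}S=0$. If $e,e'$ lie in different blocks, the first factor is nonzero for some $v$. All mixed derivatives between blocks therefore vanish. ∎

## 6 Limitations and conclusion

Our results concern Euclidean gradients in fully connected networks. They do not cover weight sharing, normalization layers, or adaptive and natural-gradient methods. Within a single architecture, Theorem 1 describes networks that leave one unit per hidden layer unused, and the complete classification uses comparisons across widths. Theorem 2 is local and assumes nondegeneracy. We do not describe the functionally null term $N$, and we do not decide whether flatness is necessary for generalization.

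In this setting, the repair of flatness penalties cannot be completed. Centering restores identification for the softmax symmetry, but the full equivalence of ReLU networks leaves only linear input changes and affine logit recalibration. Flatness regularizers may still be useful training methods. Their updates, however, are defined only relative to a representation, so a causal claim based on them must specify that representation as part of the intervention.
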